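# Frequency Bias in Neural Networks When the Input Density Varies in Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Neural Tangent Kernel (NTK) model, gradient descent on uniform data in $\mathbb S^{d-1}$ learns frequency $\kappa$ in about $\kappa^d$ steps. Basri et al. (2020) found that a non-uniform density $p$ changes this locally to $\kappa^d/p(x)$. We determine how far this rate can be improved if the density may be chosen anew at every step, without knowledge of the target. The loss and the constant step size $\eta$ stay fixed, and no momentum is used. With the kernel normalized by $k(x,x)=1$, the optimal time to learn all frequencies up to $\kappa$ is $\Theta(\kappa^d)$ for $\eta<2$, $\Theta(\kappa^{d-1/2})$ for $\eta=2$, and $\Theta(\kappa^{d-1}\log\kappa)$ for every larger $\eta$ at which training on uniform data is strictly stable. We also give matching bounds across the transition. The results hold in every dimension, for two-layer and deep networks. Finally, with two fixed step sizes, arbitrarily small perturbations of the uniform density reduce the time to learn frequency $\kappa$ on the circle from $\Theta(\kappa^2)$ to $\Theta(\log\kappa)$.

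## 1 Introduction

Wide neural networks fit low frequencies long before high ones. How much of this delay is forced by the network, and how much depends on the way the data is presented?

Basri et al. (2020) showed that the input density matters. On the circle they obtained a time of $\tilde O(\kappa^2/p^*)$ for frequency $\kappa$, where $p^*$ is the minimal density, and they conjectured $O(\kappa^d/p^*)$ in $\mathbb S^{d-1}$. Since dense regions are learned faster, one may try to concentrate the data in one region after another. Their formula predicts no gain from this. Each of $m$ regions is learned $m$ times faster, but must wait for its turn.

We show that this prediction is correct below a critical step size and fails by a power of $\kappa$ from that step size on. The table gives the optimal number of steps to learn all frequencies up to $\kappa$.

| Step size | Best fixed, stable density | Best time-varying density |
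|---|---|---|
| $\eta<2$ | $\Theta(\kappa^d)$ | $\Theta(\kappa^d)$ |
| $\eta=2$ | $\Theta(\kappa^d)$ | $\Theta(\kappa^{d-1/2})$ |
| $2<\eta<2/\lambda_{\max}$ | $\Theta(\kappa^d)$ | $\Theta(\kappa^{d-1}\log\kappa)$ |

Here $2$ is the stability limit for a single example, and $2/\lambda_{\max}$ is the limit for uniform data. The latter is about $5.7$ for a two-layer network on the circle.

Our lower bounds allow an arbitrary probability measure at every step. They therefore cover every target-independent curriculum, ordering and weighting, at any batch size. Our constructions use only batches of bounded size, taken from any sufficiently dense training set. They rest on the fact that alternating between two nearby examples produces the heavy-ball recursion with momentum $(\eta-1)^2$.

These results have two implications. First, the exponent of frequency bias is not determined by the kernel and the optimizer alone. There are $\Theta(\kappa^{d-1})$ harmonics of frequency at most $\kappa$, and for $\eta>2$ the choice of batches brings the cost down to $\Theta(\log\kappa)$ steps per harmonic. Second, the gain has a price. We prove that any schedule that is faster by a factor $S$ has an average batch loss of $\Omega(S^2)$, so acceleration of this kind requires loss spikes.

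## 2 Prior work

Frequency bias was observed by Rahaman et al. (2019), among others, and quantified in the NTK model (Jacot et al., 2018) by Basri et al. (2019). Following Basri et al. (2020), Yu et al. (2023) showed that fixed quadrature weights restore the uniform rate for non-uniform data. The exponent itself has been changed by using a Sobolev loss (Yu et al., 2023) or a preconditioner (Geifman et al., 2024). Momentum also helps. Accelerated SGD needs roughly the geometric mean of the dimension and the condition number (Jain et al., 2018), which here corresponds to $\kappa^{d-1/2}$. We reach that rate at $\eta=2$, and pass it for $\eta>2$, without changing the update rule.

Other work studies the order of the examples. Wu et al. (2021) found limited empirical benefit from curricula. Oswald and Zhou (2017) showed that reordering removes a logarithm from worst-case bounds for Kaczmarz-type methods. Rajput et al. (2022) bounded the benefit of optimal permutations as a function of the number of epochs, and left open the dependence on conditioning. De Sa et al. (2026) found constant-factor gains from shuffling under power-law spectra. To our knowledge, the optimal NTK learning time over all sequences of densities has not been determined, nor shown to have an exponent below $d$.

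Several ingredients of our construction are classical. Over-relaxation accelerates alternating projections (Young, 1954; Fält and Giselsson, 2017). At $\eta=2$ our two-point iteration is a product of reflections, as in Grover (1996), and the square-root lower bound is analogous to that of Bennett et al. (1997). We also use the randomized Kaczmarz argument (Strohmer and Vershynin, 2009), the treatment of nearly parallel equations in pairs (Needell and Ward, 2013), and multilevel splitting (Yserentant, 1986). Loss spikes at large step sizes were studied by Lewkowycz et al. (2020) and Gess and Heydecker (2026). There they help by changing the kernel, whereas our kernel is fixed.

## 3 Preliminaries

Fix $d\ge2$, and let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. We write $\|\cdot\|_2$ for the norm of $L^2(\sigma)$. Let $\mathcal Y_\ell$ be the space of spherical harmonics of frequency $\ell$, with dimension $N_\ell\asymp(1+\ell)^{d-2}$. Every orthonormal basis of $\mathcal Y_\ell$ satisfies the addition formula $\sum_Y Y(x)^2=N_\ell$.

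We consider a continuous kernel $k(x,y)$ that depends only on $x^Ty$. Its eigenvalue on $\mathcal Y_\ell$ is denoted $\lambda_\ell$, and we assume
$$k(x,x)=1,\qquad \lambda_\ell\asymp(1+\ell)^{-d}\quad(\ell\ge0).\tag{1}$$
After normalization, this holds for the two-layer kernel of Basri et al. (2020),
$$k(x,y)=\tfrac1{2\pi}(1+x^Ty)(\pi-\arccos x^Ty),$$
and for the NTK of deep fully connected ReLU networks (Geifman et al., 2020; Bietti and Bach, 2021; Chen and Xu, 2021). Since $\sum_\ell\lambda_\ell N_\ell=1$, we have $\lambda_{\max}=\max_\ell\lambda_\ell<1$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Thus $\|f\|_{\mathcal H}^2=\sum_\ell\|f_\ell\|_2^2/\lambda_\ell\ge\|f\|_2^2$, where $f_\ell$ is the component of $f$ in $\mathcal Y_\ell$. The functions $k_x=k(\cdot,x)$ are unit vectors, and $\langle f,k_x\rangle=f(x)$. Inner products and operator norms refer to $\mathcal H$ unless marked otherwise.

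If $x,y$ are at geodesic distance $h$, then
$$\|k_x-k_y\|_{\mathcal H}^2=2\sum_\ell\lambda_\ell N_\ell\big(1-G_\ell(\cos h)\big)\le C\sum_{\ell\ge1}\frac{\min(1,\ell^2h^2)}{\ell^2}\le Ch.\tag{2}$$
Here $G_\ell$ is the Gegenbauer polynomial with $G_\ell(1)=1$, and we used $|G_\ell|\le1$ and Bernstein's inequality.

Training starts at $u_0=0$. Step $t$ is a gradient step on $\frac12\int(g-u)^2d\mu_t$, where $g$ is the target and $\mu_t$ is a probability measure. The residual $r_t=g-u_t$ obeys
$$r_{t+1}=(I-\eta A_{\mu_t})r_t,\qquad A_\mu=\int k_x\otimes k_x\,d\mu(x).\tag{3}$$
The operator $A_\mu$ is positive semidefinite and has trace $1$.

A *schedule* is a finite, possibly random, sequence of measures $\mu_t$ that does not depend on $g$. Fix $\delta\in(0,1)$. A schedule *learns a space $\mathcal F$ in $T$ steps* if its length is at most $T$ and its final residual $r$ satisfies
$$\mathbb E\|r\|_2^2\le\delta^2\|g\|_2^2\qquad\text{for every }g\in\mathcal F.$$
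Let $T(\kappa,\eta)$ be the least $T$ for which some schedule learns $\mathcal Y_0\oplus\dots\oplus\mathcal Y_\kappa$.

In Section 4, $\eta$ ranges over a fixed interval $[\eta_-,\eta_+]\subset(0,2/\lambda_{\max})$. The positive constants $c,C$ may change from line to line, and depend only on $d$, $k$, $\delta$ and this interval.

## 4 The optimal learning time for time-varying densities

Our main result gives the order of $T(\kappa,\eta)$ in terms of the function
$$F(z)=\begin{cases}1+|z|,& z\le0,\\ \log(1+z)/z,& z>0.\end{cases}$$

**Theorem 1.** *Assume (1). Uniformly in $\kappa\ge2$ and $\eta\in[\eta_-,\eta_+]$,*
$$T(\kappa,\eta)\asymp\kappa^{d-1/2}\,F\big((\eta-2)\sqrt\kappa\big).$$
*The lower bound holds even if the schedule also chooses step sizes $\eta_t\in[0,\eta]$. The upper bound is attained with constant step size and weighted batches of at most $C$ points.*

Fixing $\eta$ gives the last column of the table. The transition has width $|\eta-2|\asymp\kappa^{-1/2}$. We derive the theorem from three propositions, which are proved in Appendices A–C.

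### 4.1 Lower bounds

In this subsection the step sizes $\eta_t\in[0,\eta]$ may vary. The first bound compares progress with the loss accumulated during training.

**Proposition 1.** *Suppose a schedule learns $\mathcal Y_\kappa$ in $T$ steps. Draw the target uniformly from an $L^2$-orthonormal basis of $\mathcal Y_\kappa$, and define the average batch loss*
$$\bar L=\frac1{\eta T}\,\mathbb E\sum_t\eta_t\int r_t^2\,d\mu_t.$$

*(a) $\bar L\ge\big((1-\delta)/(\eta\lambda_\kappa T)\big)^2$.*

*(b) If $\eta<2$, then $T\ge(1-\delta)^2(2-\eta)/(\eta\lambda_\kappa)$.*

*(c) If $\eta_t=\eta$ and $\mu_0,\dots,\mu_{T-1}$ are i.i.d. with mean $\mu$, where $\eta\|A_\mu\|\le2$, then $T\ge(1-\delta)/(\eta\lambda_\kappa)$.*

Part (a) says that $\bar L\ge c(\kappa^d/T)^2$, although the target has norm one. Part (c) covers both a fixed density and ordinary SGD. It gives the middle column of the table, which the uniform density attains.

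For $\eta\ge2$ this argument places no limit on the accumulated loss. We instead use the fact that a step of bounded trace can enlarge volumes only by a bounded factor.

**Proposition 2.** *Let $\Lambda$ be a finite set of frequencies, and put*
$$N=\sum_{\ell\in\Lambda}N_\ell,\qquad \alpha=\sum_{\ell\in\Lambda}\lambda_\ell N_\ell,\qquad s_0=\frac{2}{\sqrt{1-\sqrt\delta}}.$$
*If a schedule learns $\bigoplus_{\ell\in\Lambda}\mathcal Y_\ell$ in $T$ steps, then for every $s\ge s_0$,*
$$T\ge\frac{(1-\delta)N\,\big(1+2\log(s/s_0)\big)}{(\eta-2)_++\eta\,(2s\sqrt\alpha+s^2\alpha)}.\tag{4}$$
*This holds for every $\eta>0$.*

### 4.2 A matching schedule

Consider two points $x,y$ at distance about $h$. The angle $\theta$ between $k_x$ and $k_y$ is of order $\sqrt h$. Write
$$k_y=\cos\theta\,k_x+\sin\theta\,e,\qquad e\perp k_x,\quad\|e\|_{\mathcal H}=1.$$
The direction $e$ distinguishes the two points, and it is the slow direction to learn. Let $S_x=I-\eta\,k_x\otimes k_x$ denote a step on the single example $x$, and define
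$$\tau(h)=h^{-1/2}F\big((\eta-2)h^{-1/2}\big).$$
This function is nonincreasing, and $\tau(h/a)\le a\tau(h)$ for $a\ge1$.

**Lemma 1.** *Suppose $h\le1$, $\sin^2\theta\ge ch$ and $\max(\eta,\eta^2)\sin^2\theta\le\frac12$. Then there are a constant $c_1>0$ and an integer $1\le m\le C\tau(h)$ such that*
$$0\le\langle e,(S_xS_y)^me\rangle\le1-c_1.$$

Thus the slow direction responds after about $1/h$, $1/\sqrt h$ or $\log(1/h)$ alternations, in the three regimes respectively. The alternation may also create a very large residual at $x$. We remove this residual with a coarse, stable batch, applied before and after the alternation. Repeating this block on random pairs, from fine scales to coarse ones, gives the following.

**Proposition 3.** *There is a constant $h_0>0$ with the following property. Let $h=2^{-J}h_0$ for an integer $J\ge0$, and let $X$ be any finite set that comes within distance $h$ of every point of the sphere. There is a schedule of at most $Ch^{1-d}\tau(h)$ steps, each supported on at most $C$ points of $X$, whose final residual satisfies*
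$$\mathbb E\|r\|_2^2\le Ch^d\|g\|_{\mathcal H}^2\qquad\text{for all }g\in\mathcal H.$$

The set $X$ may be a large enough sample from a non-uniform density. The minimal density $p^*$ then affects the required sample size, but not the number of steps. Alternatively, since $A_\mu$ depends continuously on $\mu$ by (2), the batches can be replaced by positive piecewise constant densities, at an arbitrarily small cost in accuracy.

### 4.3 Time to convergence

*Proof of Theorem 1.* A target with frequencies at most $\kappa$ satisfies $\|g\|_{\mathcal H}^2\le C\kappa^d\|g\|_2^2$. Apply Proposition 3 with $h\asymp1/\kappa$ small enough to give accuracy $\delta$. The number of steps is at most $C\kappa^{d-1}\tau(1/\kappa)$, which is the claimed upper bound.

For the lower bound put $z=(\eta-2)\sqrt\kappa$ and $\Lambda=\{\ell:\kappa/2<\ell\le\kappa\}$. Then $N\asymp\kappa^{d-1}$ and $\alpha\asymp1/\kappa$. Choose $s=s_0(1+z_+)$. Since $s\sqrt\alpha\le C$, the denominator in (4) is at most $C(1+z_+)/\sqrt\kappa$. Hence
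$$T\ge c\,\kappa^{d-1/2}\,\frac{1+\log(1+z_+)}{1+z_+}\ge c\,\kappa^{d-1/2}F(z_+).$$
This settles $z\ge0$. For $z<0$ it gives $T\ge c\kappa^{d-1/2}$, while Proposition 1(b) gives $T\ge c\kappa^{d-1/2}|z|$. ∎

The same bounds determine the best worst-case squared error after at most $T$ steps, over the unit ball of $\mathcal H$. Proposition 3 bounds it from above, and an error of $c\kappa^{-d}$ on this ball implies that all frequencies up to $\kappa$ are learned. In the three regimes it is therefore of order
$$T^{-1},\qquad T^{-2d/(2d-1)},\qquad(\log T/T)^{d/(d-1)}.$$

## 5 Nearly uniform densities

The schedules above use highly concentrated measures. We next show that if two step sizes are available, the densities can stay arbitrarily close to uniform.

Assume that $\lambda_0>\lambda':=\max_{\ell\ge1}\lambda_\ell$. This holds for every nonnegative kernel satisfying (1), including the two-layer NTK, because $\lambda_\ell=\int k(x,y)G_\ell(x^Ty)\,d\sigma(y)$. Fix $\eta_1=1/\lambda_0$ and $\eta_2\in(2/\lambda_0,2/\lambda']$. Neither depends on $\kappa$.

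**Theorem 2.** *Let $\kappa\ge2$ and $\xi\in(0,1)$. There is a deterministic schedule, with step sizes in $\{\eta_1,\eta_2\}$ and smooth densities satisfying $|d\mu_t/d\sigma-1|\le\xi$, that learns $\mathcal Y_\kappa$ in*
$$O\big(\kappa^{d-2}\log(\kappa/\xi)\big)$$
*steps. Every schedule with step sizes in $[0,\eta_2]$ needs $\Omega(\kappa^{d-2}\log\kappa)$ steps. If all its densities are exactly uniform, it needs $\Omega(\kappa^d)$ steps.*

On the circle, one schedule therefore learns $\cos(\kappa x+b)$, for every phase $b$, in $O(\log\kappa)$ steps. Any one of its densities, held fixed with a stable step size, would need $\Omega(\kappa^2)$.

The idea is to use the constant function as an amplifier. A slight modulation of the density copies a coefficient of the residual into its mean. Steps of size $\eta_2$ enlarge this mean exponentially. The opposite modulation then copies it back and cancels the coefficient. The proof is in Appendix D.

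## 6 Conclusion

We have determined, up to constants, how much a target-independent choice of input densities can reduce frequency bias in the NTK model. Below the stability limit of a single example, the $\kappa^d$ law cannot be improved. At that limit the best speedup is $\sqrt\kappa$, and above it the best speedup is $\kappa/\log\kappa$.

Our results concern the kernel dynamics (3), with noiseless labels and fixed dimension. The fast schedules necessarily pass through large losses. We have not determined the width at which a finite network follows them, or their tolerance to label noise.

## A Lower bounds for arbitrary schedules

We pad shorter schedules with steps of size zero, so that the length is exactly $T$.

### A.1 Proof of Proposition 1

Let $Y$ be the random target. Since $\mathbb E\|r_T\|_2\le\delta$ and $\langle k_x,Y\rangle_2=\lambda_\kappa Y(x)$,
$$1-\delta\le\mathbb E\langle u_T,Y\rangle_2=\lambda_\kappa\,\mathbb E\sum_t\eta_t\int Yr_t\,d\mu_t.$$
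The schedule is independent of $Y$, so the addition formula gives $\mathbb E\sum_t\eta_t\int Y^2d\mu_t\le\eta T$. Cauchy–Schwarz now yields $(1-\delta)^2\le\lambda_\kappa^2(\eta T)^2\bar L$, which is (a).

Since $A_\mu^2\preceq A_\mu$,
$$\|r_{t+1}\|_{\mathcal H}^2\le\|r_t\|_{\mathcal H}^2-(2-\eta)\,\eta_t\int r_t^2\,d\mu_t.$$
Summing gives $(2-\eta)\eta T\bar L\le\|Y\|_{\mathcal H}^2=1/\lambda_\kappa$. Together with (a), this proves (b).

For (c), independence gives $\mathbb E[u_T\mid Y]=(I-(I-\eta A_\mu)^T)Y$. We have $1-(1-a)^T\le Ta$ for $a\in[0,2]$, and $\langle f,Y\rangle_2=\lambda_\kappa\langle f,Y\rangle$. Therefore
$$1-\delta\le\lambda_\kappa T\eta\,\mathbb E\langle Y,A_\mu Y\rangle=\lambda_\kappa T\eta.\qquad∎$$

On the circle $Y^2\le2$ everywhere. So there (a) and (b) hold, up to a factor of $2$, even for schedules that depend on the target.

### A.2 Proof of Proposition 2

Let $\mathcal F=\bigoplus_{\ell\in\Lambda}\mathcal Y_\ell$, and let $P$ be the orthogonal projection onto $\mathcal F$. It is the same projection in $L^2$ and in $\mathcal H$. By the addition formula, $\|Pk_x\|_{\mathcal H}^2=\alpha$ for every $x$. Hence, in trace norm,
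$$\|PA_\mu\|_1=\|A_\mu P\|_1\le\sqrt\alpha,\qquad\|PA_\mu P\|_1=\alpha.\tag{5}$$

For an operator $G$, let $\mathrm{vol}_m(G)=\|\wedge^mG\|$ be the largest factor by which $G$ expands $m$-dimensional volume. This quantity is submultiplicative. If $\|D\|\le1$, then
$$\mathrm{vol}_m(D+R)\le\exp\|R\|_1.\tag{6}$$
Indeed, on any $m$-dimensional subspace, the $i$th singular value of $D+R$ is at most one plus the $i$th singular value of $R$.

**Learning requires volume.** Define $M:\mathcal F\to\mathcal F$ by $Mg=Pu_T$. Sum the learning guarantee over an $L^2$-orthonormal basis of $\mathcal F$. This shows that for some realization of the schedule, the squared Hilbert–Schmidt norm of $I-M$ in $L^2$ is at most $\delta^2N$. Fix that realization.

By Schur's inequality, the eigenvalues $z_i$ of $M$ satisfy $\sum_i|1-z_i|^2\le\delta^2N$. So at least $m=\lceil(1-\delta)N\rceil$ of them have modulus at least $1-\sqrt\delta$. Eigenvalues do not depend on the norm. Weyl's product inequality, applied in the norm of $\mathcal H$, therefore gives
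$$\mathrm{vol}_m(M)\ge(1-\sqrt\delta)^m.\tag{7}$$

**One step adds little volume.** Follow the rescaled state $(g,\;su_t,\;s^2Pu_t)$ in $\mathcal F\oplus\mathcal H\oplus\mathcal F$, with the norm of $\mathcal H$ on each summand. Writing $A=A_{\mu_t}$, step $t$ multiplies this state by
$$G_t=\begin{pmatrix}I&0&0\\ s\eta_tAP&I-\eta_tA&0\\ s^2\eta_tPAP&-s\eta_tPA&I\end{pmatrix}.$$
The eigenvalues $a_i$ of $A$ are nonnegative and sum to one. Clipping the spectrum of $I-\eta_tA$ at $-1$ turns it into a contraction, and changes it in trace norm by
$$\sum_i(\eta_ta_i-2)_+\le(\eta-2)_+.$$
The off-diagonal blocks are bounded by (5). Thus (6) gives
$$\log\mathrm{vol}_m(G_t)\le(\eta-2)_++\eta(2s\sqrt\alpha+s^2\alpha).$$

The lower left block of $G_{T-1}\cdots G_0$ is $s^2M$. By (7) and submultiplicativity,
$$m\log\big(s^2(1-\sqrt\delta)\big)\le T\big[(\eta-2)_++\eta(2s\sqrt\alpha+s^2\alpha)\big].$$
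Since $s^2(1-\sqrt\delta)=4(s/s_0)^2$, this proves (4). ∎

## B Alternating between two examples: proof of Lemma 1

Put $\beta=(\eta-1)^2$. On the plane spanned by $k_x$ and $k_y$, the operator $S_xS_y$ has determinant $\beta$ and trace $1+\beta-\eta^2\sin^2\theta$. Let $w_i=\langle e,(S_xS_y)^ie\rangle$ and $v_i=w_{i-1}-w_i$. Using $S_xe=e$ and the Cayley–Hamilton theorem,
$$w_0=1,\qquad v_1=\eta\sin^2\theta,\qquad v_{i+1}=\beta v_i+\eta^2\sin^2\theta\;w_i.\tag{8}$$
This is the heavy-ball recursion with momentum $\beta$.

Choose the constant $c_1$ so that
$$c_1h\le\min(\eta,\eta^2/2)\sin^2\theta\qquad\text{and}\qquad(1+\beta)c_1\le\tfrac12.$$
Let $m$ be the first index with $w_m\le1-c_1$. Before that index $w_i\ge\frac12$. So for $1\le i\le m$, (8) gives $v_i\ge c_1h\sum_{j<i}\beta^j$, and therefore
$$1-w_i\ge c_1h\,\Sigma_i,\qquad\Sigma_i:=\sum_{j=0}^{i-1}(i-j)\beta^j.$$
It follows that $m\le n$ whenever $\Sigma_n\ge1/h$. In particular, $m$ is finite.

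Next we check that $w_m\ge0$. If $m=1$, then $w_m\ge\frac12$. Otherwise $0\le v_{m-1}\le1-w_{m-1}<c_1$, so
$$1-w_m\le c_1+\beta c_1+\eta^2\sin^2\theta\le1.$$

It remains to find $n\le C\tau(h)$ with $\Sigma_n\ge1/h$. Let $\varepsilon=\eta-2$.

If $\varepsilon\le0$, then $\tau(h)=h^{-1/2}+|\varepsilon|/h$ and $\beta^j\ge1-2j|\varepsilon|$. Each term of $\Sigma_n$ with $j\le\min(n/2,\,1/(4|\varepsilon|))$ is at least $n/4$. Hence
$$\Sigma_n\ge\min\Big(\frac{n^2}8,\;\frac n{16|\varepsilon|}\Big),$$
with the convention $1/0=\infty$. So $n=\lceil16\tau(h)\rceil$ suffices.

If $\varepsilon>0$, then $\tau(h)=\log(1+\varepsilon h^{-1/2})/\varepsilon$. Comparing coefficients of the powers of $\beta$, and using $\beta\ge1+\varepsilon$,
$$\Sigma_{2i}\ge\Big(\sum_{j<i}\beta^j\Big)^2\ge\Big(\frac{(1+\varepsilon)^i-1}{\varepsilon}\Big)^2.$$
This is at least $1/h$ once $i\ge\log(1+\varepsilon h^{-1/2})/\log(1+\varepsilon)$. That ratio is at least $1$ because $h\le1$, and at most $C\tau(h)$ because $\varepsilon$ is bounded. ∎

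## C Construction of the schedule

### C.1 Nets

For $h\le1/4$, call a set an *$h$-net* if its points are at least $h$ apart and the open balls of radius $2h$ around them cover the sphere. Write $x\sim y$ for distinct net points at distance at most $6h$. A net has at most $Ch^{1-d}$ points, and each has between $1$ and $C$ neighbors. Sums over $x\sim y$ run over ordered pairs.

**Lemma 2.** *Let $X$ be an $h$-net and $V=\mathrm{span}\{k_x:x\in X\}$.*

*(a) If $r\in V$, then $\|r\|_{\mathcal H}^2\le C\sum_{x\sim y}\big[r(x)^2+(r(x)-r(y))^2/h\big]$.*

*(b) For $y\in X$, the squared distance from $k_y$ to $\mathrm{span}\{k_x:x\in X\setminus\{y\}\}$ is at least $ch$.*

*(c) If $r\perp V$, then $\|r\|_2\le Ch^{d/2}\|r\|_{\mathcal H}$.*

*Proof.* Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $x\in X$ set
$$\psi_x=\chi\Big(\frac{\mathrm{dist}(\cdot,x)}{2h}\Big),\quad\zeta_x=\chi\Big(\frac{4\,\mathrm{dist}(\cdot,x)}h\Big),\quad\phi_x=\zeta_x+\Big(1-\sum_y\zeta_y\Big)\frac{\psi_x}{\sum_y\psi_y}.$$
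The $\phi_x$ are nonnegative and sum to one, with $\phi_x(x)=1$. Each is supported within $4h$ of $x$, and its derivatives of order $i$ are $O(h^{-i})$.

Given values $(b_x)_{x\in X}$, let $f=\sum_xb_x\phi_x$ and $\mathcal E=\sum_{x\sim y}(b_x-b_y)^2$. Then $f(x)=b_x$ on $X$. Within distance $2h$ of $x$ we have $f=b_x+\sum_{y\sim x}(b_y-b_x)\phi_y$. Integrating over these balls gives
$$\|\nabla f\|_2^2\le Ch^{d-3}\mathcal E,\qquad\|\Delta^df\|_2^2\le Ch^{-1-3d}\mathcal E.$$
The eigenvalue of $-\Delta$ on $\mathcal Y_\ell$ is at least $\ell^2$, and $\ell^d\le h^{2-d}\ell^2+h^{3d}\ell^{4d}$. Therefore $\sum_{\ell\ge1}\ell^d\|f_\ell\|_2^2\le C\mathcal E/h$. The mean of $f$ is at most $\max_x|b_x|$ in absolute value. By (1),
$$\|f\|_{\mathcal H}^2\le C\Big(\sum_xb_x^2+\mathcal E/h\Big).\tag{9}$$

For (a), take $b_x=r(x)$. Then $f-r$ vanishes on $X$, so $r$ is the orthogonal projection of $f$ onto $V$, and (9) applies.

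For (b), take $b$ to be the indicator of $y$, so that $\|f\|_{\mathcal H}^2\le C/h$. For any $v$ in the stated span,
$$1=\langle f,k_y-v\rangle\le Ch^{-1/2}\|k_y-v\|_{\mathcal H}.$$

For (c), we use the standard estimate for Sobolev functions with scattered zeros (Narcowich et al., 2007): if $s>(d-1)/2$ and $r\in H^s(\mathbb S^{d-1})$ vanishes on an $h$-net, then $\|r\|_2\le C_{s,d}\,h^s\|r\|_{H^s}$. By (1), the norm of $\mathcal H$ is equivalent to that of $H^{d/2}$. Since $r\perp V$ means that $r$ vanishes on $X$, the claim follows. ∎

Now let $X$ and $h$ be as in Proposition 3, and put $h_j=2^{-j}h_0$. Greedily choose $X_0\subset\dots\subset X_J\subset X$ so that $X_j$ is a maximal $h_j$-separated subset of $X$. Each $X_j$ is then an $h_j$-net. Let $V_j=\mathrm{span}\{k_x:x\in X_j\}$, and let $P_j$ be the orthogonal projection onto $V_j$.

### C.2 A stable batch through a given point

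Give each point of $X_0$ the $\sigma$-mass of its Voronoi cell. For $x\in X_j$, move an atom nearest to $x$ onto $x$, and call the resulting measure $\nu_x$. It is supported in $X_j$. Its atoms are at least $h_0/2$ apart, and each has mass at least $ch_0^{d-1}$.

The measure $\nu_x$ is obtained from $\sigma$ by moving mass a distance of at most $4h_0$. By (2),
$$\|A_{\nu_x}\|\le\lambda_{\max}+C\sqrt{h_0},$$
with $C$ independent of $h_0$. We now fix $h_0\le1/4$ so small that two conditions hold:

1. $\eta_+(\lambda_{\max}+C\sqrt{h_0})<2$.
2. $\max(\eta_+,\eta_+^2)\,\|k_x-k_y\|_{\mathcal H}^2\le\frac12$ whenever $\mathrm{dist}(x,y)\le6h_0$.

In particular, $\nu_x$ has a bounded number of atoms.

Let $U_x$ be the span of $k_z$ over the atoms $z$ of $\nu_x$. Gram matrices of distinct points are positive definite, because $\mathcal H$ contains all smooth functions. By compactness, they are uniformly positive definite over all $h_0/2$-separated sets. So the eigenvalues of $A_{\nu_x}$ on $U_x$ are bounded below by a positive constant. With condition 1, this gives a constant $\rho<1$ such that
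$$\big\|(I-\eta A_{\nu_x})|_{U_x}\big\|\le\rho.\tag{10}$$
On $U_x^\perp$ this step is the identity.

### C.3 One block

**Lemma 3.** *For $x\sim y$ in $X_j$, there is a sequence of at most $C\tau(h_j)$ steps, each using $\nu_x$ or the point mass at $x$ or $y$, with the following property. Its product $Q$ preserves $V_j$, is the identity on $V_j^\perp$, and satisfies*
$$\|Qr\|_{\mathcal H}^2\le\|r\|_{\mathcal H}^2-c\Big[r(x)^2+\frac{(r(x)-r(y))^2}{h_j}\Big]\qquad\text{for all }r\in\mathcal H.$$

*Proof.* Lemma 2(b) and (2) give
$$ch_j\le\sin^2\theta\le\|k_x-k_y\|_{\mathcal H}^2\le Ch_j.$$
With condition 2, this shows that Lemma 1 applies. Take $m$ from that lemma and set
$$W=(S_xS_y)^m,\qquad Z=(I-\eta A_{\nu_x})^n,\qquad Q=ZWZ,$$
where $n$ is chosen below. All these operators preserve $U=U_x+\mathbb Rk_y\subset V_j$ and are the identity on $U^\perp$. We bound $Q$ on $U$.

Let $\Pi$ be the orthogonal projection onto $U\ominus U_x$. If this space is zero, then $\Pi W\Pi=0$. Otherwise it is spanned by a unit vector $f$, and $y$ is not an atom of $\nu_x$. Since $f\perp k_x$, Lemma 2(b) gives
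$$\sin^2\theta\,\langle f,e\rangle^2=\langle f,k_y\rangle^2=\mathrm{dist}(k_y,U_x)^2\ge ch_j.$$
Thus $\langle f,e\rangle^2\ge c$. The operator $W$ preserves the plane spanned by $k_x$ and $e$, and is the identity on its orthogonal complement. Therefore, by Lemma 1,
$$\langle f,Wf\rangle=1-\big(1-\langle e,We\rangle\big)\langle f,e\rangle^2\in[0,1-c_2]$$
for a constant $c_2\in(0,1)$. In both cases $\|\Pi W\Pi\|\le1-c_2$.

On $U$, (10) gives $\|Z-\Pi\|\le\rho^n$ and $\|Z\|\le1$. Also $\|W\|\le(1+\eta_+)^{2m}$. Hence
$$\|Q|_U\|\le1-c_2+2\rho^n(1+\eta_+)^{2m}\le1-c_2/2$$
for $n=\lceil Cm\rceil$ with $C$ large enough. The block has $2m+2n\le C\tau(h_j)$ steps.

It follows that $\|Qr\|_{\mathcal H}^2\le\|r\|_{\mathcal H}^2-c\|P_Ur\|_{\mathcal H}^2$, where $P_U$ projects onto $U$. Finally, $U$ contains $k_x$ and $k_x-k_y$. So by (2), $\|P_Ur\|_{\mathcal H}^2$ is at least $r(x)^2$ and at least $(r(x)-r(y))^2/(Ch_j)$. ∎

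### C.4 Proof of Proposition 3

The schedule runs stages $j=J,J-1,\dots,0$. In stage $j$ it repeatedly draws an ordered pair $x\sim y$ from $X_j$, uniformly and independently, and applies the block of Lemma 3. There are at most $Ch_j^{1-d}$ such pairs. By Lemmas 3 and 2(a),
$$\mathbb E\|P_jQr\|_{\mathcal H}^2\le(1-ch_j^{d-1})\|P_jr\|_{\mathcal H}^2.$$
We use $\lceil Ch_j^{1-d}\rceil$ blocks, enough to multiply this second moment by at most $4^{-d}$. Since $\tau$ is nonincreasing, the total number of steps is at most
$$C\sum_{j=0}^Jh_j^{1-d}\tau(h_j)\le Ch^{1-d}\tau(h).$$

Let $r^{(j)}$ be the residual after stage $j$. The spaces $V_j$ are nested, so by induction
$$\mathbb E\|P_jr^{(j)}\|_{\mathcal H}^2\le4^{-d(J-j+1)}\|g\|_{\mathcal H}^2.$$
Stage $j$ changes the residual only by vectors in $V_j$. The final residual is therefore
$$r^{(0)}=(I-P_J)g+\sum_{j=1}^J(P_j-P_{j-1})r^{(j)}+P_0r^{(0)}.$$
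The first term is orthogonal to $V_J$, and the $j$th summand is orthogonal to $V_{j-1}$. Apply Lemma 2(c) to these terms, and $\|\cdot\|_2\le\|\cdot\|_{\mathcal H}$ to the last one. Minkowski's inequality gives
$$\big(\mathbb E\|r^{(0)}\|_2^2\big)^{1/2}\le C\Big(h^{d/2}+\sum_{j=1}^Jh_{j-1}^{d/2}\,2^{-d(J-j+1)}+2^{-d(J+1)}\Big)\|g\|_{\mathcal H}.$$
Since $h_{j-1}=2^{J-j+1}h$ and $2^{-J}=h/h_0$, the right side is at most $Ch^{d/2}\|g\|_{\mathcal H}$. ∎

## D Nearly uniform densities: proof of Theorem 2

**Upper bound.** Let $a$ be the constant function $\sqrt{\lambda_0}$, which is a unit vector in $\mathcal H$. The two steps with uniform density are
$$Z=I-\eta_1A_\sigma,\qquad S=I-\eta_2A_\sigma=S_0-q\,a\otimes a,\qquad q=\eta_2\lambda_0-1>1.$$
Both $Z$ and $S_0$ are contractions, are diagonal in a basis of harmonics, and annihilate $a$.

Let $Y$ belong to an $L^2$-orthonormal basis of $\mathcal Y_\kappa$, and set
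$$e=\sqrt{\lambda_\kappa}\,Y,\qquad B=\int Y(x)\,k_x\otimes k_x\,d\sigma(x).$$
Then $e$ is a unit vector in $\mathcal H$. The operator $B$ is self-adjoint, with $\|B\|\le1$ and $Ba=\sqrt{\lambda_0\lambda_\kappa}\,e$. A step of size $\eta_2$ with density $1\mp\gamma Y/\eta_2$ multiplies the residual by $S\pm\gamma B$.

For even $m\ge2$, consider the block of $m+4$ steps
$$Q_Y=Z(S+\gamma B)\,S^m\,(S-\gamma B)Z,\qquad\gamma=\Big(\frac{(1-\eta_2\lambda_\kappa)^{m+2}}{q^m\lambda_0\lambda_\kappa}\Big)^{1/2}.$$
We have $S^m=S_0^m+q^ma\otimes a$ and $ZS=ZS_0$. Moreover, $Z(S\pm\gamma B)a=\pm\gamma\sqrt{\lambda_0\lambda_\kappa}\,Ze$. Therefore
$$Q_Y=Z(S_0+\gamma B)S_0^m(S_0-\gamma B)Z-(1-\eta_2\lambda_\kappa)^{m+2}\,Ze\otimes Ze.$$
If $\gamma\le1$, this is within $3\gamma$ in operator norm of $Z^2S_0^{m+2}(I-e\otimes e)$. The latter is a diagonal contraction that annihilates $Y$.

Apply one block for each of the $N_\kappa$ basis functions. The product of the diagonal contractions annihilates $\mathcal Y_\kappa$. So for $g\in\mathcal Y_\kappa$ and $3\gamma N_\kappa\le1$, the final residual satisfies
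$$\|r\|_2\le\big((1+3\gamma)^{N_\kappa}-1\big)\|g\|_{\mathcal H}\le6\gamma N_\kappa\lambda_\kappa^{-1/2}\|g\|_2.$$
By the addition formula, the densities differ from $1$ by at most $\gamma\sqrt{N_\kappa}/\eta_2$. Since $\gamma\le C\kappa^{d/2}q^{-m/2}$, some $m=O(\log(\kappa/(\xi\delta)))$ meets all the requirements. The schedule has $N_\kappa(m+4)$ steps.

**Lower bounds.** Apply Proposition 2 with $\eta=\eta_2$, $\Lambda=\{\kappa\}$ and $s=s_0/\sqrt\alpha$. Here $N\asymp\kappa^{d-2}$, $\alpha\asymp\kappa^{-2}$ and $\alpha\le1$. The denominator in (4) is a constant, so $T\ge c\kappa^{d-2}\log\kappa$.

If every density is uniform, the final residual for $g\in\mathcal Y_\kappa$ is $\prod_t(1-\eta_t\lambda_\kappa)\,g$. For all $\kappa$ large enough that $\eta_2\lambda_\kappa\le1$, this product is at least $1-T\eta_2\lambda_\kappa$. Hence $T\ge(1-\delta)/(\eta_2\lambda_\kappa)\ge c\kappa^d$. ∎
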